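# The Value of Coupling: Tight Worst-Case Bounds for Sparse Zeroth-Order Gradient Estimation with a Known Fisher Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) methods estimate a $d$-dimensional gradient from the scalar response to a perturbation of $B$ coordinates. CurvZO (Wang et al., 2026) selects these coordinates using the Fisher diagonal and leaves open what could be gained from coupling between parameters. We determine the limit of this gain for unbiased estimators that are linear in one directional derivative, when the Fisher matrix is known and positive definite. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues and let $R=\lceil B\log(ed/B)\rceil$. If one mask of size $B$ carries both the perturbation and the update, the optimal second moment, in the worst case over eigenbases, is within universal constants of
$$d\Big[\frac1B\sum_j\lambda_j+\frac1R\Big(\sum_{j\le R}\sqrt{\lambda_j}\Big)^2+\sum_{j>R}\lambda_j\Big].$$
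If the update may be dense and $B\ge7$, it is of order $(\sum_j\sqrt{\lambda_j})^2+d\,D(\Theta(R))$, where $D$ is the Gaussian distortion-rate function. For $\lambda_j=j^{-p}$ with $p>2$, the worst-case value is $\Theta(d)$ under diagonal guidance, $\Theta(d/B)$ with coupling and masked updates, and $\Theta(1+dR^{1-p})$ with coupling and dense updates. The upper bounds prove existence and do not supply an efficient sampler.

## 1 Introduction

ZO optimization fine-tunes large language models with forward passes alone, which keeps memory use close to that of inference (Malladi et al., 2023). Its gradient estimates, however, have a variance that grows with the number of parameters $d$. Sparse methods try to control this variance by perturbing only $B$ coordinates at a time.

CurvZO (Wang et al., 2026) samples coordinate $i$ with a probability meant to be proportional to $\sqrt{F_{ii}}$, where $F$ is the Fisher matrix. Its convergence analysis uses a second-moment bound $CM^2/B$, where $M=\sum_i\sqrt{F_{ii}}$. Its authors note that their scores ignore coupling between parameters, and suggest that the resulting sampling may be mildly suboptimal.

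We therefore ask: *If every coupling in the Fisher matrix were known, how small could the second moment of an unbiased $B$-sparse ZO estimator be?*

We answer this for every spectrum, in the worst case over eigenbases, for estimators linear in one directional derivative. The answer depends on $R\asymp B\log(ed/B)$, which measures the information in the choice of a mask. In every eigenbasis, a mask of $B$ coordinates can exploit about $R$ eigendirections.

Our contributions are the following.

- **A Barrier for Diagonal Guidance.** The CurvZO estimator has second moment at least $M^2$ for all sampling probabilities, so the constant $C$ above is at least $B$. Coupling can remove this factor $B$, and no unbiased linear estimator with $B$-sparse updates can go below $M^2/B$.
- **The Optimal Rate for Masked Updates.** We prove matching upper and lower bounds for all $d$, $B$ and positive spectra, with no logarithmic gap.
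- **A Rate-Distortion Law for Dense Updates.** For $B\ge7$, the worst-case cost of sparse perturbations is governed by the distortion of a Gaussian gradient encoded with $\Theta(R)$ nats.
- **A Bound for Adaptive Algorithms.** For every $F$ and sufficiently long horizons, the optimum for dense updates determines the minimax rate of convex optimization from sparse directional derivatives.

## 2 Preliminaries

### 2.1 Zeroth-Order Optimization

Let $g=\nabla\mathcal L(\omega;\mathcal B)$ be a minibatch gradient and let $F=\mathbb E[gg^\top]$ be the (empirical) Fisher matrix. We assume that its eigenvalues satisfy $\lambda_1\ge\dots\ge\lambda_d>0$. Write
$$X=F^{1/2},\qquad x_i=Xe_i,\qquad M=\sum_i\|x_i\|=\sum_i\sqrt{F_{ii}}.$$
A query in direction $v$ returns $[\mathcal L(\omega+\epsilon v;\mathcal B)-\mathcal L(\omega-\epsilon v;\mathcal B)]/2\epsilon$. As in the variance analysis of CurvZO, we work with its limit $\Delta=\langle v,g\rangle$ as $\epsilon\to0$.

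**Definition 2.1 (Design).** A design is a random pair $(a,v)\in\mathbb R^d\times\mathbb R^d$, independent of $g$, with $\mathbb E[av^\top]=I$. Its estimator $\tilde g=\Delta a$ is unbiased for every $g$ and has second moment
$$\mathcal V_F=\mathbb E\|\tilde g\|^2=\mathbb E\big[\|a\|^2\|Xv\|^2\big].$$

The variance is $\mathcal V_F-\|\mathbb Eg\|^2$, so the same designs minimize both quantities. MeZO takes $a=v\sim\mathcal N(0,I)$. CurvZO takes $v_i=m_iz_i$ and $a_i=v_i/\pi_i$, with independent $m_i\sim\mathrm{Bernoulli}(\pi_i)$ and $z_i\sim\mathcal N(0,1)$, where $\sum_i\pi_i=B$.

Throughout, $B\in\{1,\dots,d\}$, $\ell=\log(ed/B)$ and $R=\lceil B\ell\rceil\le d$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 2.2 Sparsity and Coupling in ZO

Sparse-MeZO (Liu et al., 2024) selects coordinates by weight magnitude, and SensZOQ (Guo et al., 2025) uses a precomputed Fisher diagonal. Like CurvZO, both score coordinates separately.

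For dense perturbations, Ma and Huang (2025) study variance-minimizing laws with $a=v$. Cooijmans and Martens (2019) reduce variance by reshaping $a$ and $v$ with a matrix and its inverse. Huebotter et al. (2026) shape perturbations using feature second moments.

When the whole gradient is available, unbiased sparsification has second moment governed by $\|g\|_1^2/B$ (Wangni et al., 2018; Wang et al., 2018). The same importance-sampling calculation gives the two endpoints of our problem, which we regard as known: $M^2$ at $B=1$ and $(\operatorname{tr}X)^2$ at $B=d$. We know of no earlier tight result between them.

The scale $B\log(ed/B)$ is familiar from Gelfand widths (Foucart et al., 2010). Our lower bounds use the net arguments of restricted isometry theory (Baraniuk et al., 2008). The main difficulty lies in the upper bounds, which must attain this scale without any randomness or incoherence in $F$.

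## 3 Coupling-Aware Sparse ZO

We consider two constraints, each imposed almost surely:
$$U_B(F)=\inf\{\mathcal V_F:\ |\operatorname{supp}a\cup\operatorname{supp}v|\le B\},\qquad V_B(F)=\inf\{\mathcal V_F:\ |\operatorname{supp}v|\le B\}.$$
The first describes *masked updates*, where, as in CurvZO, the perturbation and the update share a mask. The second permits *dense updates*.

### 3.1 Limits of Diagonal Guidance

**Proposition 3.1 (Baselines).** *For every $F\succ0$:*

1. *Every design has $\mathcal V_F\ge(\operatorname{tr}X)^2$, and some dense design attains equality.*
2. *Every design with $\mathbb E|\operatorname{supp}a|\le B$ has $\mathcal V_F\ge M^2/B$.*
3. *For every design there is a diagonal sign matrix $\Gamma$ with $\mathcal V_{\Gamma F\Gamma}\ge M^2$. The CurvZO design has $\mathcal V_F\ge M^2$ for every $\pi\in(0,1]^d$.*

Appendix A gives the proof. The matrices $\Gamma F\Gamma$ share their diagonal and their spectrum. A rule that sees only these data therefore cannot guarantee less than $M^2$, which single-coordinate importance sampling already attains.

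### 3.2 Variance-Minimizing Designs

**Duality.** We first express the optimum for each $F$ as a convex program. This is a form of Elfving's (1952) theorem in optimal design, and is also proved in Appendix A.

**Proposition 3.2 (Dual Form).** *The infimum defining $U_B(F)$ is attained by a finitely supported design, and*
$$\sqrt{U_B(F)}=\sup\big\{\operatorname{tr}Y:\ a^\top Yv\le\|a\|\|Xv\|\ \text{ whenever }|\operatorname{supp}a\cup\operatorname{supp}v|\le B\big\}.$$
*The same holds for $V_B(F)$ with the condition $|\operatorname{supp}v|\le B$.*

**Masked Updates.** Define
$$\Psi_B(\lambda)=d\Big[\frac1B\sum_j\lambda_j+\frac1R\Big(\sum_{j\le R}\sqrt{\lambda_j}\Big)^2+\sum_{j>R}\lambda_j\Big].$$

**Theorem 3.3.** *Let $1\le B\le d$ and let $\lambda$ be any positive spectrum.*

1. *Every $F$ with spectrum $\lambda$ satisfies $U_B(F)\lesssim\Psi_B(\lambda)$.*
2. *Let $F=O\operatorname{diag}(\lambda)O^\top$ with $O$ Haar orthogonal. With probability at least $1/4$, we have $M^2\asymp d\operatorname{tr}F$, and every design with $\mathbb E|\operatorname{supp}a|\le B$ has $\mathcal V_F\gtrsim\Psi_B(\lambda)$.*

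The lower bound allows a budget that holds only in expectation, as with Bernoulli masks. It even allows dense perturbations. Thus, once the update is sparse, making the perturbation sparse costs only a constant factor in the worst case.

**Dense Updates.** For $\rho>0$, let $\theta$ solve $\frac12\sum_j\log_+(\lambda_j/\theta)=\rho$, and set
$$D(\rho)=\sum_j\min(\lambda_j,\theta).$$
This is the distortion-rate function of $\mathcal N(0,F)$ (Cover and Thomas, 2006).

**Theorem 3.4.** *Let $7\le B\le d$. Every $F\succ0$ satisfies*
$$V_B(F)\lesssim(\operatorname{tr}X)^2+d\,D(R/700).$$
*For any positive spectrum and a Haar eigenbasis, with probability at least $9/10$,*
$$V_B(F)\gtrsim(\operatorname{tr}X)^2+d\,D(32R).$$

Both upper bounds follow from one trace inequality (Appendices B and C). The lower bounds are proved in Appendix D.

To prove the trace inequality, we extend the map $Xv\mapsto Yv$ from sparse vectors to all of $\mathbb R^d$. We then measure its response to each column $x_i$ under added noise. The noise must stay close to a sparse combination of columns, and it must also hide which column was added. We construct Gibbs measures with both properties and chain the responses across scales.

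### 3.3 Budget Selection

The theorems identify the largest possible loss from imposing a budget. Appendix E contains the calculation.

**Corollary 3.5 (Price of Sparsity).** *For $7\le B\le d$,*
$$\sup_{F\succ0}\frac{U_B(F)}{U_d(F)}\asymp\frac dB,\qquad\sup_{F\succ0}\frac{V_B(F)}{V_d(F)}\asymp\frac d{B\log(ed/B)}.$$

### 3.4 Convergence Analysis

**Assumption 3.6 (Fisher Bound).** A known $F\succ0$ satisfies $\mathbb E[gg^\top]\preceq F$ at every $\omega$. Each query uses a fresh minibatch and reveals only $\Delta=\langle v,g\rangle$.

For an $L$-smooth objective and stepsize $\eta$, the usual descent inequality gives
$$\min_{t<T}\mathbb E\|\nabla\mathcal L(\omega_t)\|^2\le\frac{\mathcal L(\omega_0)-\mathcal L^*}{\eta T}+\frac{\eta L}2\mathcal V_F .$$
Our upper bounds therefore control the variance floor. For convex losses, $V_B(F)$ also limits algorithms that are adaptive, biased or nonlinear.

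**Theorem 3.7.** *Consider differentiable convex losses on the Euclidean unit ball under Assumption 3.6. If $T\ge V_B(F)/\lambda_d$, the minimax expected optimization error over randomized algorithms making $T$ queries with $|\operatorname{supp}v|\le B$ lies between $\frac1{32}\sqrt{V_B(F)/T}$ and $\sqrt{V_B(F)/T}$.*

The proof, in Appendix F, applies Assouad's method, as in Duchi et al. (2015), in the eigenbasis of an optimal dual matrix.

## 4 Examples

**Coupling can save a polynomial factor.** Table 1 evaluates the bounds for power-law spectra.

*Table 1: Order of the optimal second moment for $\lambda_j=j^{-p}$ and $B\ge7$, in the worst case over eigenbases. Constants depend only on $p$ (Appendix E).*

| Decay | Diagonal guidance | Coupling, masked updates | Coupling, dense updates |
|---|---|---|---|
| $1<p<2$ | $d$ | $d/B+dR^{1-p}$ | $dR^{1-p}$ |
| $p=2$ | $d$ | $d/B+d\log^2(R)/R$ | $\log^2d+d/R$ |
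| $p>2$ | $d$ | $d/B$ | $1+dR^{1-p}$ |

For $p>2$, the matrices of Theorem 3.3(2) satisfy $U_B(F)\asymp M^2/B$. On them, the floor stated for CurvZO is attainable with a constant depending only on $p$, although the CurvZO estimator misses it by a factor of at least $B$.

**The gain goes beyond the endpoint strategies.** One can sample a single coordinate, at cost $M^2$. One can also meet the budget in expectation by making an optimal dense query with probability $B/d$, at cost $(d/B)(\operatorname{tr}X)^2$. For $p=3/2$ and $B=\lceil\sqrt d\rceil$, both have worst-case order $d$. The masked optimum has worst-case order $d^{3/4}/\sqrt{\log d}$.

**A sublinear budget can remove the dimension.** For $p>2$ and dense updates, the worst-case second moment stays bounded as $d\to\infty$ exactly when $B=\Omega(d^{1/(p-1)}/\log d)$.

## 5 Conclusion

For linear unbiased ZO estimation, diagonal information cannot guarantee any improvement on the best single-coordinate rule. With the full Fisher matrix, the worst-case optimum is determined by the spectrum, the budget $B$, and the mask information $B\log(ed/B)$. Coupling can save a factor of order $B$ with masked updates and of order $d$ with dense updates.

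## 6 Limitations

We assume that $F$ is known, use one response per minibatch, and neglect finite-difference error. The lower bounds are stronger for granting $F$, but the upper bounds do not account for learning it or for computing and storing a design. Particular eigenbases can be much easier than the worst case.

Theorem 3.4 uses a hard cap on the budget, and its two sides differ by a constant inside $D$. That constant matters for rapidly decaying spectra. We prove no nonconvex query lower bound and report no experiments.

## Impact Statement

This work is theoretical. It may help practitioners judge when modeling parameter coupling is worth the additional memory.

## A Proofs of Propositions 3.1 and 3.2

For every design and every matrix $Y$, unbiasedness gives
$$\operatorname{tr}Y=\mathbb E[a^\top Yv].\tag{1}$$

**Proposition 3.1.** For part 1, take $Y=X$ and apply Cauchy–Schwarz. For equality, let $o_j$ be orthonormal eigenvectors of $F$. Choose $(a,v)=(o_j/p_j,o_j)$ with probability $p_j=\sqrt{\lambda_j}/\operatorname{tr}X$.

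For part 2, take $Y=\operatorname{diag}(F)^{-1/2}F$. Then $\operatorname{tr}Y=M$ and $|(Yv)_i|\le\|Xv\|$. Hence
$$M\le\mathbb E\big[|\operatorname{supp}a|^{1/2}\|a\|\|Xv\|\big]\le\sqrt{B\,\mathcal V_F}.$$

For part 3, the average of $\mathcal V_{\Gamma F\Gamma}$ over all signs is $\mathcal V_{\operatorname{diag}(F)}$, which is at least $M^2$ by part 1. For CurvZO, sign symmetry gives $\mathbb E[\|a\|^2v_iv_j]=0$ when $i\ne j$. So $\mathcal V_F=\mathcal V_{\operatorname{diag}(F)}$. ∎

**Proposition 3.2.** Let $s$ be the supremum. It is finite because $Y_{ii}\le\|x_i\|$, and positive because $X$ is feasible. By (1), every admissible design has $\mathcal V_F\ge s^2$.

Let $\mathcal K$ be the convex hull of the matrices $av^\top$ with $(a,v)$ admissible, $\|a\|\le1$ and $\|Xv\|\le1$. It is compact and contains $0$. If $I/s\notin\mathcal K$, separation gives a $Y$ with $\langle Y,\cdot\rangle\le1$ on $\mathcal K$ and $\operatorname{tr}Y>s$, a contradiction. Thus $I=\sum_np_n(sa_n)v_n^\top$ for a finite convex combination. This is a design with $\mathcal V_F\le s^2$. ∎

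## B A Trace Inequality

Let $\|y\|_{(m)}$ be the Euclidean norm of the $m$ entries of $y$ that are largest in magnitude. Put
$$J(t)=\sum_j\log(1+\lambda_j/t^2).$$
This function is decreasing and satisfies $J(2t)\ge J(t)/4$.

**Lemma B.1.** *Let $b$ be an integer with $1\le b\le d/7$, and let $m\in\{b,d\}$. Suppose that $\|Yv\|_{(m)}\le\|Xv\|$ for all $6b$-sparse $v$. Fix $\gamma\ge1$ and $t_0>0$, and set*
$$t_k=2^kt_0,\qquad r_k=\gamma+J(t_k),\qquad\gamma_k=\gamma+r_k/b.$$
*Let $K$ be the least $k\ge0$ with $t_k^2\ge\operatorname{tr}F/\gamma$. Then*
$$\operatorname{tr}Y\lesssim t_0\sqrt{r_0}\big(\sqrt d+\sqrt b\,e^{\gamma_0}\big)+\sum_{k=0}^K\mathcal E_k,\qquad\mathcal E_k=\frac{t_kr_k}{\sqrt\gamma}\Big(e^{\gamma_k}+\sqrt{d/m}\Big).$$

The proof is a chaining argument in the sense of Dudley (1967). Step 3 adapts the classical pigeonhole argument that finds almost invariant balls in groups of slow growth.

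**Step 1: Extending $Y$ from Sparse Vectors.** Let $\delta_s(z)$ be the distance from $z$ to $\{Xv:|\operatorname{supp}v|\le s\}$. It is even, positively homogeneous and 1-Lipschitz. It also satisfies $\delta_{s+s'}(z+z')\le\delta_s(z)+\delta_{s'}(z')$.

Let $v(z)$ be a $2b$-sparse minimizer of $\|z-Xv\|$, with ties broken by a fixed ordering of supports. Set $\Phi(z)=Yv(z)$. Then $\Phi$ is measurable and odd, and $\Phi(Xu)=Yu$ for $2b$-sparse $u$.

Since $Xv(z)$ is an orthogonal projection of $z$, we have $\|\Phi(z)\|_{(m)}\le\|z\|$. Applying the hypothesis to $\sum_{n=1}^3c_nv(z_n)$ gives
$$\Big\|\sum_{n=1}^3c_n\Phi(z_n)\Big\|_{(m)}\le\Big\|\sum_{n=1}^3c_nz_n\Big\|+\sum_{n=1}^3|c_n|\,\delta_{2b}(z_n).\tag{2}$$

**Step 2: Geometry at Each Scale.** For $0\le k\le K$, let $\lambda_j^{(k)}$ be $\lambda_j$ clipped to $[t_k^2,t_K^2]$. Define
$$|z|_k^2=\sum_j\langle z,o_j\rangle^2/\lambda_j^{(k)},\qquad N_k(z)=t_k|z|_k+\delta_b(z).$$
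Let $\Pi_k$ project onto $H_k=\operatorname{span}\{o_j:\lambda_j>t_k^2\}$. Then
$$|z|_k^2=|\Pi_kz|_k^2+\frac{\|z-\Pi_kz\|^2}{t_k^2},\qquad|z|_{k+1}\le|z|_k\le2|z|_{k+1},\qquad\|z\|=t_K|z|_K.\tag{3}$$
Using $\min(1,x)\le2\log(1+x)$,
$$\sum_i|x_i|_k^2=\sum_j\frac{\lambda_j}{\lambda_j^{(k)}}\le\sum_j\min\Big(1,\frac{\lambda_j}{t_k^2}\Big)+\frac{\operatorname{tr}F}{t_K^2}\le2r_k.$$
Let $\alpha_{ik}$ be the largest element of $2^{\mathbb Z}$ with $\alpha_{ik}^2|x_i|_k^2\le\gamma_k$. The last display, (3) and $\gamma_k/4\le\gamma_{k+1}\le\gamma_k$ imply
$$\sum_i\alpha_{ik}^{-2}\le8r_k/\gamma_k,\qquad\alpha_{i,k+1}/\alpha_{ik}\in\{\tfrac12,1,2\}.\tag{4}$$

**Step 3: Nearly Sparse Noise That Hides Every Column.** We construct random vectors $Z_k$ and $W_{0k}$ in $H_k$, with $Z_k$ symmetric. Writing $W_{ik}=Z_k+\alpha_{ik}\Pi_kx_i$ for $1\le i\le d$, they will have two properties:

- **(a)** $\mathbb EN_k(Z_k)^2\lesssim t_k^2r_k$, and $\mathbb EN_k(W_{ik})^2\lesssim t_k^2r_k$ for $0\le i\le d$.
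- **(b)** The law of $W_{ik}$ has a density $\varphi_i$ with respect to that of $W_{0k}$, and $\mathbb E\varphi_i(W_{0k})^2\le e^{2\gamma_k}$.

If $H_k=\{0\}$, take both vectors to be zero. Otherwise define, on $H_k$,
$$f_s(z)=\exp\Big(-\frac{|z|_k^2}2-\frac{\delta_s(z)^2}{2t_k^2}\Big),\qquad I_s=\int_{H_k}f_s,\qquad I_\infty=\int_{H_k}e^{-|z|_k^2/2}\,dz.$$
The $I_s$ increase with $s$ and are at most $I_\infty$. Since $\delta_0(z)=\|z\|$,
$$\frac{I_\infty}{I_0}=\prod_{\lambda_j>t_k^2}\big(1+\lambda_j^{(k)}/t_k^2\big)^{1/2}\le e^{r_k/2}.$$
Hence some $s\in\{0,\dots,b-1\}$ has $I_{s+1}/I_s\le e^{r_k/(2b)}$. Give $Z_k$ the density $f_s/I_s$, and give $W_{0k}$ the density $f_{s+1}/I_{s+1}$.

For (a), note that $(\dim H_k)\log2\le r_k$. Thus
$$\mathbb E\exp\Big(\frac{|Z_k|_k^2}4+\frac{\delta_s(Z_k)^2}{2t_k^2}\Big)=2^{\dim H_k/2}\,\frac{I_\infty}{I_s}\le e^{r_k}.$$
Jensen's inequality gives $\mathbb E[|Z_k|_k^2+\delta_s(Z_k)^2/t_k^2]\le4r_k$. The same argument applies to $W_{0k}$ with $s+1\le b$. For $i\ge1$, (3) gives
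$$|W_{ik}|_k\le|Z_k|_k+\sqrt{\gamma_k},\qquad\delta_b(W_{ik})\le\delta_s(Z_k)+t_k\sqrt{\gamma_k}.$$
Since $\gamma_k\le2r_k$, (a) follows.

For (b), put $w=\alpha_{ik}\Pi_kx_i$. Given $z\in H_k$, let $u$ be an $s$-sparse vector attaining $\delta_s(z)$. Use $u\pm\alpha_{ik}e_i$ as competitors for $\delta_{s+1}(z\pm w)$. The parallelogram law and (3) yield
$$f_{s+1}(z+w)\,f_{s+1}(z-w)\ge e^{-\alpha_{ik}^2|x_i|_k^2}f_s(z)^2\ge e^{-\gamma_k}f_s(z)^2.$$
Consequently,
$$\mathbb E\varphi_i(W_{0k})^2=\frac{I_{s+1}}{I_s^2}\int\frac{f_s(z)^2}{f_{s+1}(z+w)}\,dz\le e^{\gamma_k}\frac{I_{s+1}^2}{I_s^2}\le e^{2\gamma_k}.$$

**Step 4: Change of Measure.** Let $\Xi$ be independent of the $W_{ik}$. Suppose that $\|h(w,\xi)\|_{(m)}\le N(w,\xi)$, and that $\mathbb EN(W_{ik},\Xi)^2\le\sigma^2$ for $0\le i\le d$. We claim that
$$\sum_{i=1}^d\alpha_{ik}^{-1}\,\mathbb E|h_i(W_{ik},\Xi)|\le\sigma\sqrt{8r_k/\gamma_k}\,\Big(e^{\gamma_k}+\sqrt{d/m}\Big).\tag{5}$$

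Split $h=h'+h''$, where $h'$ keeps the $m$ largest entries. Then $\|h'\|\le N$ and $\|h''\|_\infty\le N/\sqrt m$. The part $h''$ contributes at most $\sigma m^{-1/2}\sum_i\alpha_{ik}^{-1}$. With all functions evaluated at $(W_{0k},\Xi)$, the part $h'$ contributes
$$\mathbb E\sum_i\alpha_{ik}^{-1}\varphi_i|h_i'|\le\mathbb E\Big[N\Big(\sum_i\alpha_{ik}^{-2}\varphi_i^2\Big)^{1/2}\Big]\le\sigma e^{\gamma_k}\Big(\sum_i\alpha_{ik}^{-2}\Big)^{1/2}.$$
Now (4) gives (5).

**Step 5: Chaining.** Define
$$y_{ik}=\alpha_{ik}^{-1}\,\mathbb E\Phi_i(W_{ik}),\qquad T_k=\sum_{i=1}^dy_{ik}.$$
At the last scale, $\|\Phi(w)\|_{(m)}\le\|w\|\le N_K(w)$. So (a) and (5) give $|T_K|\lesssim\mathcal E_K$.

Let $k<K$, and take the noises at different scales to be independent. For $q\in\{\frac12,1,2\}$, $z\in H_k$ and $z'\in H_{k+1}$, set
$$h^q(z,z')=\Phi\big(\Pi_{k+1}(qz+z')\big)-q\Phi(z)-\Phi(z').$$
By (3), the projection moves $qz+z'$ by at most $2qt_k|z|_k$. Also $\delta_{2b}(qz+z')\le q\delta_b(z)+\delta_b(z')$. Hence (2) gives
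$$\|h^q(z,z')\|_{(m)}\lesssim N_k(z)+N_{k+1}(z').$$

For $q=\alpha_{i,k+1}/\alpha_{ik}$, we have the identity
$$\Pi_{k+1}(qW_{ik}+Z_{k+1})=\Pi_{k+1}(qZ_k+W_{i,k+1}).$$
By symmetry, $\mathbb E\Phi(Z_k)=\mathbb E\Phi(Z_{k+1})=0$. Therefore
$$\alpha_{i,k+1}(y_{ik}-y_{i,k+1})=\mathbb Eh_i^q(Z_k,W_{i,k+1})-\mathbb Eh_i^q(W_{ik},Z_{k+1}).$$
For each of the three values of $q$, apply (5) twice: at scale $k+1$ with $\Xi=Z_k$, and at scale $k$ with $\Xi=Z_{k+1}$. In both cases $\sigma\lesssim t_k\sqrt{r_k}$ by (a). We obtain $|T_k-T_{k+1}|\lesssim\mathcal E_k$, and so
$$|T_0|\lesssim\sum_{k=0}^K\mathcal E_k.\tag{6}$$

**Step 6: Recovering the Trace.** Abbreviate $\alpha_i=\alpha_{i0}$. Draw independent uniform indices $i_1,\dots,i_b$ and signs $s_1,\dots,s_b$, independently of the noise. Set
$$u=\sum_{n=1}^bs_n\alpha_{i_n}e_{i_n},\qquad a=\sum_{n=1}^bs_n\alpha_{i_n}^{-1}e_{i_n},$$
and let $u'$ be $u$ without its first term. Then
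$$\mathbb E[a^\top Yu]=\frac bd\operatorname{tr}Y,\qquad\mathbb E\|a\|^2\le\frac{8br_0}{d\gamma_0},\qquad\mathbb E|Xu'|_0^2\le\mathbb E|Xu|_0^2\le b\gamma_0.$$

When $\delta_b(\xi)=0$, define $h(w,\xi)=\Phi(w+\Pi_0\xi)-\Phi(w)-\Phi(\xi)$. By (2) and (3),
$$\|h(w,\xi)\|_{(m)}\le2t_0|\xi|_0+2\delta_b(w).$$
For $w\in\{Z_0,W_{00},\dots,W_{d0}\}$ and $\xi\in\{Xu,Xu'\}$, the right side has second moment $\lesssim t_0^2b\gamma_0$, because $r_0\le b\gamma_0$.

We evaluate $G=\frac db\,\mathbb E\langle a,\Phi(Z_0+\Pi_0Xu)\rangle$ in two ways. First, $\Phi(Xu)=Yu$ and $a$ is $m$-sparse, so
$$|G-\operatorname{tr}Y|=\frac db\,\big|\mathbb E\langle a,h(Z_0,Xu)\rangle\big|\lesssim t_0\sqrt{dr_0}.$$
Second, the $b$ terms are exchangeable, $\Phi$ is odd, and $(Z_0,u')$ is symmetric. Hence
$$G=\sum_i\alpha_i^{-1}\,\mathbb E\Phi_i(W_{i0}+\Pi_0Xu')=T_0+\sum_i\alpha_i^{-1}\,\mathbb Eh_i(W_{i0},Xu').$$
By (5), the last sum has magnitude $\lesssim t_0\sqrt{br_0}\,(e^{\gamma_0}+\sqrt{d/m})$. Together with (6) and $b\le m$, this proves the lemma. ∎

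## C Proofs of the Upper Bounds

By Proposition 3.2, it suffices to bound $\operatorname{tr}Y$ for each feasible $Y$. For $B\ge7$, put $b=\lfloor B/7\rfloor$, so that $b\ell\le R\le28b\ell$. We use
$$\sum_{k\le K}t_k\lesssim t_0+\sqrt{\frac{\operatorname{tr}F}\gamma},\qquad\sum_kt_kJ(t_k)\le2\int_{t_0/2}^\infty J,\qquad\int_0^\infty\log\Big(1+\frac\lambda{t^2}\Big)dt=\pi\sqrt\lambda.\tag{7}$$

### C.1 Theorem 3.3

If $B\le6$, then $\operatorname{tr}Y\le M\le\sqrt{d\operatorname{tr}F}\le\sqrt{6\Psi_B}$. Otherwise Lemma B.1 applies with $m=b$, since $6b+b\le B$. Set
$$S=\sum_{j\le R}\sqrt{\lambda_j},\qquad\tau=\sum_{j>R}\lambda_j,\qquad\gamma=1+\ell/8,\qquad t_0=224\big(S/R+\sqrt{\tau/R}\big).$$
Since $\log(1+x^2)\le\min(x,x^2)$ for $x\ge0$,
$$J(t_0)\le S/t_0+\tau/t_0^2\le R/112\le b\ell/4.$$
Thus $r_0\lesssim R$ and $\gamma_k\le2+\ell/2$, so $e^{\gamma_k}\lesssim\sqrt{d/b}$. The lemma gives
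$$\operatorname{tr}Y\lesssim t_0\sqrt{dR}+\sqrt{d/R}\,\sum_kt_kr_k.$$
By (7),
$$\sum_kt_kr_k\lesssim\ell t_0+\sqrt{\ell\operatorname{tr}F}+S+\tau/t_0\lesssim Rt_0+\sqrt{\ell\operatorname{tr}F}.$$
Therefore $(\operatorname{tr}Y)^2\lesssim dRt_0^2+d\operatorname{tr}F/B\lesssim\Psi_B$. ∎

### C.2 Theorem 3.4

Take $m=d$, $\gamma=1$, $\rho=R/700$ and $t_0^2=D(\rho)/\rho$. With $\theta$ as in the definition of $D(\rho)$,
$$\log(1+\lambda_j/t_0^2)\le\log_+(\lambda_j/\theta)+\min(\lambda_j,\theta)/t_0^2.$$
Summing gives $J(t_0)\le3\rho\le b\ell/8$. Hence $t_0^2r_0\lesssim D(\rho)$ and $e^{4r_0/b}\lesssim\sqrt{d/b}$. Lemma B.1 becomes
$$\operatorname{tr}Y\lesssim t_0\sqrt{dr_0}+\sum_{k=0}^Kt_kr_ke^{r_k/b}.$$

Let $n$ be the first index with $r_n\le2b$. It exists because $r_K\le2$. By (7), the terms with $k\ge n$ sum to $O(t_0+\operatorname{tr}X)$.

Suppose $n\ge1$, so that $r_0>2b$ and $r_n>b/2$. Each remaining term is at most $bw_k$, where $w_k=t_ke^{2r_k/b}$. Since $J(e^x)$ is convex in $x$, the differences $r_k-r_{k+1}$ are nonincreasing. Let $n'$ be the first $k<n$ with $r_k-r_{k+1}\le b/4$, or let $n'=n$ if there is none.

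- For $n'\le k<n$, we have $w_{k+1}/w_k\ge2e^{-1/2}>1.2$. These terms sum to $O(bw_n)=O(t_nr_n)$, which was already bounded.
- For $k<n'$, we have $k\le4(r_0-r_k)/b$, so $w_k\le t_0(2/e)^ke^{4r_0/b}$. These terms sum to $O(t_0\sqrt{db})=O(t_0\sqrt{dr_0})$.

In total, $\operatorname{tr}Y\lesssim\operatorname{tr}X+\sqrt{d\,D(\rho)}$. ∎

## D Proofs of the Lower Bounds

We use two standard facts (Vershynin, 2018). The unit sphere of $\mathbb R^s$ has an $\eta$-net of size at most $(1+2/\eta)^s$. A 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ exceeds its mean by $x/\sqrt d$ with probability at most $2e^{-cx^2}$, for a universal $c>0$.

### D.1 Theorem 3.3

**The First Term.** We have $\mathbb EF_{ii}=\operatorname{tr}F/d$ and $\mathbb EF_{ii}^2\le3(\operatorname{tr}F/d)^2$. Hölder's inequality gives $\mathbb EM\ge\sqrt{d\operatorname{tr}F/3}$. Since always $M\le\sqrt{d\operatorname{tr}F}$, the event $M\ge\frac1{10}\sqrt{d\operatorname{tr}F}$ has probability at least $1/2$. On this event, Proposition 3.1(2) gives $\mathcal V_F\gtrsim d\operatorname{tr}F/B$.

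**The Other Terms.** Fix a diagonal matrix $0\preceq A\preceq I$. For a fixed unit vector $a$, the mean of $\|AO^\top a\|$ is at most $\|A\|_{\rm F}/\sqrt d$.

The $\frac12$-nets of all $s$-dimensional coordinate spheres have at most $(5ed/s)^s$ points in total. Apply concentration with $x=C\sqrt{s\log(ed/s)}$ and take a union bound over these points and over $s$. Since $s\log(ed/s)\le(1+s/B)R$, with probability at least $9/10$,
$$\|AO^\top a\|^2\lesssim\frac{\|A\|_{\rm F}^2+R}d\Big(1+\frac{|\operatorname{supp}a|}B\Big)\|a\|^2\qquad\text{for all }a.$$
Insert $Y=OAO^\top X$ into (1). Cauchy–Schwarz and $\mathbb E|\operatorname{supp}a|\le B$ give
$$\mathcal V_F\gtrsim\frac{d\,\big(\sum_jA_{jj}\sqrt{\lambda_j}\big)^2}{\|A\|_{\rm F}^2+R}.$$

Let $S$ and $\tau$ be as in Appendix C.1. The choice $A_{jj}=\mathbf 1\{j\le R\}$ gives $\mathcal V_F\gtrsim dS^2/R$. The choice $A_{jj}=\sqrt{\lambda_j/\lambda_R}\,\mathbf 1\{j>R\}$ gives $\mathcal V_F\gtrsim d\tau^2/(\tau+R\lambda_R)$.

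If $\tau\ge R\lambda_R$, the second bound is of order $d\tau$. Otherwise $\tau<R\lambda_R\le S^2/R$, and the first bound suffices. The three events hold together with probability at least $3/10$. ∎

### D.2 Theorem 3.4

Let $\rho=32R$ and $D=D(\rho)$, with corresponding level $\theta$. By Proposition 3.1(1), we may assume that $(\operatorname{tr}X)^2\le dD$.

Set $\kappa=dD/B^2$ and $\mu_j=\min(\lambda_j,\kappa)$. Since $\frac12\sum_j\log_+(\lambda_j/\kappa)\le\operatorname{tr}X/\sqrt\kappa\le B$,
$$\tfrac12\sum_j\log_+(\mu_j/\theta)\ge\rho-B\ge\rho/2.$$
In particular $\kappa>\theta$, so $\sum_j\min(\mu_j,\theta)=D$.

Let $\zeta\sim\mathcal N(0,I)$. Markov's inequality and $\log(1+x)\ge\frac12\log_+x+\frac14\min(1,x)$ give
$$\Pr\Big[\sum_j\mu_j\zeta_j^2\le D/4\Big]\le e^{D/(8\theta)}\prod_j(1+\mu_j/\theta)^{-1/2}\le e^{-\rho/4}.$$
Put $\tilde X=O\operatorname{diag}(\sqrt\mu)O^\top$ and $\eta=\sqrt{D/(8d)}$. The direction of $\zeta$ is independent of its norm, and $\Pr[\|\zeta\|^2\le2d]\ge1/2$. So each fixed unit vector $v$ satisfies
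$$\Pr\big[\|\tilde Xv\|\le\eta\big]\le2e^{-8R}.$$

The $B$-sparse unit vectors have a $B/(6d)$-net of size at most $(ed/B)^B(13d/B)^B\le e^{4R}$. Moreover, $\|\tilde X\|\cdot B/(6d)\le\eta/2$. Hence, with probability at least $1-2e^{-4R}\ge9/10$, every $B$-sparse $v$ satisfies
$$\|Xv\|\ge\|\tilde Xv\|\ge\tfrac\eta2\|v\|.$$
Then $Y=\frac\eta2I$ is feasible, and $V_B(F)\ge dD/32$. ∎

## E Proofs of Corollary 3.5 and Table 1

**Corollary 3.5.** Both denominators equal $(\operatorname{tr}X)^2$. Since $\tau\le\sqrt{\lambda_R}\operatorname{tr}X\le(\operatorname{tr}X)^2/R$, we have $\Psi_B\le3(d/B)(\operatorname{tr}X)^2$. Spectra approaching rank one attain this order.

For dense updates, $\rho\le\operatorname{tr}X/\sqrt\theta$ and $D(\rho)\le\sqrt\theta\operatorname{tr}X$. So $D(\rho)\le(\operatorname{tr}X)^2/\rho$, which gives the upper bound. Conversely, $\rho\ge\frac R2\log(\lambda_R/\theta)$ implies
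$$D(32R)\ge e^{-64}R\lambda_R.\tag{8}$$
Take $R$ eigenvalues equal to one and the others at most $d^{-2}$. Then $\operatorname{tr}X\le2R$, and Theorem 3.4 gives a ratio of order $d/R$. ∎

**Table 1.** Here constants may depend on $p$, and $\operatorname{tr}F\asymp1$. The diagonal column follows from Proposition 3.1(3), single-coordinate sampling, and $\sup_OM^2\asymp d\operatorname{tr}F$. The masked column evaluates $\Psi_B$.

For the last column, put $n=\theta^{-1/p}\ge1$. Then $\rho\le\frac p2\int_0^n\log(n/x)\,dx=pn/2$, so $D(\rho)\lesssim n^{1-p}\lesssim\rho^{1-p}$. Together with (8), both distortions in Theorem 3.4 have order $R^{1-p}$. Finally, $(\operatorname{tr}X)^2$ has order $d^{2-p}\le dR^{1-p}$, $\log^2d$ or $1$ in the three respective cases. ∎

## F Proof of Theorem 3.7

Write $V=V_B(F)$. For the upper bound, run projected SGD from the origin with an optimal design and stepsize $1/\sqrt{VT}$. The estimates are unbiased with second moment at most $V$, so the averaged iterate has expected error at most $\sqrt{V/T}$.

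For the lower bound, the dual constraint reads $\|Yv\|\le\|Xv\|$ for $B$-sparse $v$. It defines a compact set, so a maximizer exists. Replacing it by $(Y^\top Y)^{1/2}$ preserves feasibility and does not decrease the trace. We may thus write $Y=\sum_js_ju_ju_j^\top$, with orthonormal $u_j$, $s_j\ge0$ and $\sum_js_j=\sqrt V$.

Put $w_j=s_j/\sqrt V$ and $\beta^2=V/(16T)$. For $\sigma\in\{\pm1\}^d$, use the loss $\langle\mu_\sigma+\xi,\omega\rangle$, where
$$\mu_\sigma=\beta\sum_j\sigma_j\sqrt{w_j}\,u_j,\qquad\xi\sim\mathcal N(0,F/2).$$
Since $\|\mu_\sigma\|^2=\beta^2\le\lambda_d/16$, Assumption 3.6 holds.

Let $P_\sigma$ be the law of the transcript, and let $\sigma^j$ be $\sigma$ with entry $j$ flipped. We may assume that all queries $v_t$ are nonzero. The chain rule gives
$$\sum_jw_j\,\mathrm{KL}(P_\sigma\|P_{\sigma^j})=\frac{4\beta^2}V\sum_{t=1}^T\mathbb E_\sigma\frac{\|Yv_t\|^2}{\|Xv_t\|^2}\le\frac14.$$
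By the inequalities of Pinsker and Jensen, $\sum_jw_j\,\mathrm{TV}(P_\sigma,P_{\sigma^j})\le1/2$.

Any output $\hat\omega$ in the unit ball has error
$$\beta+\langle\mu_\sigma,\hat\omega\rangle\ge\frac\beta2\,\|\hat\omega+\mu_\sigma/\beta\|^2\ge\frac\beta2\sum_jw_j\,\mathbf 1\{\sigma_j\langle u_j,\hat\omega\rangle\ge0\}.$$
Average over uniform $\sigma$, pairing $\sigma$ with $\sigma^j$ in the $j$-th term. The sum has expectation at least $\frac12(1-\frac12)=\frac14$. The expected error is therefore at least $\beta/8=\frac1{32}\sqrt{V/T}$. ∎
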